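# Stability of Bosonic Dark Spaces: an Invariance Principle and a Lyapunov Criterion for Couplings Polynomial in the Annihilation Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ bosonic modes whose coupling operators $L_j=p_j(a)$ are polynomials in the annihilation operators. The polynomials are assumed to have a common zero, and the Hamiltonian is a multiple, possibly zero, of $\sum_jL_j^\dagger L_j$. We prove that every invariant density operator is supported on the common kernel of the $L_j$, even when the classical flow has spurious attractors, and that every trajectory converges against compact observables.

We then prove convergence in trace norm, from every initial state, when the equations $p_j=0$ are transversal at infinity. This condition holds for all one-mode systems and for generic systems of at most $n$ equations. The convergence is exponential for states with finite mean jump rate, and uniformly exponential if all degrees are at least two. In particular, the span of any finite set of coherent states can be stabilized globally and exponentially. We also prove global convergence for level sets of invariants of a compact group, provided the invariants cut out its null cone. An example shows that some condition at infinity is needed.

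## 1 Introduction

Lyapunov's method and the invariance principle of Barbashin, Krasovskii and La Salle establish the convergence of a system without solving its equations. In quantum control they are used to justify reservoir engineering. There, coupling operators are designed to vanish on a target subspace, called the dark space, and dissipation is expected to drive every state into it.

The basic infinite-dimensional example is the cat qubit, with the single coupling $L=a^2-\alpha^2$ (Mirrahimi et al., 2014). Many later designs also use polynomials in annihilation operators. They include pair-cat codes (Albert et al., 2019), quantum spherical codes (Jain et al., 2024), tiger codes (Xu et al., 2024; Poirson et al., 2026) and multimode cat states (Zapletal et al., 2022; Zhao and Metelmann, 2026). Most of these need several couplings acting on shared modes.

Convergence is well understood for a single coupling. The operator $V=L^\dagger L$ then satisfies $\mathcal L(V)=-L^\dagger[L,L^\dagger]L$, and the commutator is positive. Azouit et al. (2016) used this for $L=a^k-\alpha^k$; see also Gondolf et al. (2024). Robin et al. (2024) treated the realization of that coupling through a buffer mode. Emzir et al. (2020) proposed a Lyapunov criterion and an invariance principle for sets of non-faithful invariant states, with the cat qubit as their nonlinear example. Their invariance principle is stated for bounded generators, and it uses weak compactness of the set of density operators, which holds only in finite dimensions. Convergence theorems for irreducible semigroups (Fagnola and Girotti, 2025) do not apply when there is a proper dark space. To our knowledge, no general convergence theorem is available for several nonlinear couplings on shared modes.

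The difficulty is already visible classically. The mean-field equation is the gradient flow of $\sum_j|p_j(z)|^2$. For one polynomial, the minimum modulus principle excludes local minima away from the zeros. For several polynomials, there can be such minima, as well as valleys leading to infinity.

In this article, we show that the first obstruction disappears in the quantum dynamics, and we give geometric conditions that remove the second. Theorem 4 is an invariance principle for every polynomial system with a common zero: all invariant states are dark, and the mass that is not absorbed leaves every finite-dimensional subspace. Theorem 11, the main result, gives global convergence and exponential rates for systems that are transversal at infinity. The zero set may have any dimension, and nothing is assumed about the critical points of the classical flow. Theorem 13 treats symmetric codes under a null cone condition. In Section 5.3, we exhibit two systems with the same dark space, of which only one is globally stable.

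Several ingredients have known antecedents:

- Excluding invariant subspaces orthogonal to the dark space is the finite-dimensional method of Kraus et al. (2008) and Ticozzi and Viola (2009).
- Absorption operators were studied by Carbone and Girotti (2021).
- Commutator identities for $p(a)$ go back to Newman and Shapiro (1966). Haslinger (2019) studied estimates for several polynomials under a positivity assumption on the matrix of commutators. We replace that assumption by the algebraic relations among the $p_j$.
- Smoothness hypotheses similar to ours appear in work on the Arveson–Douglas conjecture (Engliš and Eschmeier, 2015; Douglas et al., 2016).

### 1.1 Notation

Let $\mathscr H$ be the Fock space of the modes $a=(a_1,\dots,a_n)$, and let $N=\sum_l a_l^\dagger a_l$. The projection onto $N\le R$ is $\Pi_R$. We put $\Lambda=(N+1)^{1/2}$ and $\|u\|_s=\|\Lambda^su\|$, and call $u$ smooth if all these norms are finite. On operators, $\|\cdot\|_1$ is the trace norm.

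Polynomials in $a,a^\dagger$ act on arbitrary sequences of number-basis coefficients. One of degree $r$ satisfies $\|Fu\|_s\le C\|u\|_{s+r}$. For a self-adjoint $X\ge0$ we write $X[u]=\|X^{1/2}u\|^2$, with the value $+\infty$ outside the form domain. The letters $c,C,\gamma$ denote positive constants that may change from line to line.

## 2 Quantum Dynamical Semigroups with Polynomial Couplings

Throughout, $p_1,\dots,p_m$ are nonzero polynomials on $\mathbb C^n$ **with a common zero** $\alpha$. The degree of $p_j$ is $d_j\ge1$, its homogeneous part of top degree is $q_j$, and $d=\max_jd_j$. We set $L_j=p_j(a)$, with the rates absorbed into the polynomials.

The form $\sum_j\|L_ju\|^2$ is closed on $\{u\in\mathscr H:L_ju\in\mathscr H\text{ for all }j\}$. Let $V$ be its self-adjoint operator. Smooth vectors belong to $\operatorname{dom}V$, and $Vu=\sum_jL_j^\dagger L_ju$ on that domain. For a fixed $\omega\in\mathbb R$, we consider
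$$\dot\rho=-i\omega[V,\rho]+\sum_jL_j\rho L_j^\dagger-\tfrac12(V\rho+\rho V).\tag{1}$$
The dark space is $\mathscr D=\ker V=\bigcap_j\ker L_j$. It contains the coherent vector $|\alpha\rangle$ and depends only on the ideal generated by the $p_j$. Its projection is $P$, and $Q=1-P$.

Put $G=-(\frac12+i\omega)V$ and $u_s=e^{sG}u$, so that $u_s\in\operatorname{dom}V$ for $s>0$. We solve (1) by the minimal semigroup (Davies, 1977; Fagnola, 1999). For $X\ge0$, let $\mathcal T^{(0)}_t=0$ and
$$\mathcal T_t^{(r+1)}(X)[u]=X[u_t]+\sum_j\int_0^t\mathcal T^{(r)}_{t-s}(X)[L_ju_s]\,ds.\tag{2}$$
These maps increase to a semigroup $\mathcal T_t$ of normal completely positive maps. It satisfies $\mathcal T_t(1)\le1$, and (2) holds for it without superscripts. The trajectory of $\rho$ is defined by $\operatorname{tr}(X\rho_t)=\operatorname{tr}(\mathcal T_t(X)\rho)$. We will prove trace preservation where it is needed.

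**Definition 1.** Let $\mathscr C_*$ be the set of invariant density operators. It is *globally asymptotically stable* if every trajectory converges in trace norm to an element of $\mathscr C_*$. Following Emzir et al. (2020), it is *globally exponentially stable* if, in trace norm,
$$\operatorname{dist}(\rho_t,\mathscr C_*)\le Ce^{-\gamma t}\operatorname{dist}(\rho,\mathscr C_*)$$
for every density operator $\rho$ and every $t\geq0$.

Lyapunov stability is automatic, because the evolution contracts the trace norm.

When $X$ is bounded or equal to $V$, we write
$$\mathcal L(X)[u]=\sum_jX[L_ju]+2\operatorname{Re}\langle Xu,Gu\rangle,\qquad u\in\operatorname{dom}V.$$

**Lemma 2.** *Let $X,Y,Z\ge0$, where $Z$ is bounded and $X$ is bounded or equal to $V$. If $\mathcal L(X)\le-Y+Z$ on $\operatorname{dom}V$, then for $s\le t$,*
$$\operatorname{tr}(X\rho_t)+\int_s^t\operatorname{tr}(Y\rho_\tau)\,d\tau\le\operatorname{tr}(X\rho_s)+\int_s^t\operatorname{tr}(Z\rho_\tau)\,d\tau.$$
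*Moreover, $\operatorname{tr}\rho_t=1$ whenever $\int_0^t\operatorname{tr}(V\rho_\tau)\,d\tau<\infty$.*

**Proof.** It suffices to take $s=0$ and $\rho=|u\rangle\langle u|$. Integrating the derivative of $X[u_\tau]$ gives
$$X[u_t]+\int_0^t\Big(\sum_jX[L_ju_\tau]+Y[u_\tau]\Big)d\tau\le X[u]+\int_0^tZ[u_\tau]\,d\tau.$$
Induction in (2) then yields
$$\mathcal T_t^{(r)}(X)+\int_0^t\mathcal T_\tau^{(r)}(Y)\,d\tau\le X+\int_0^t\mathcal T_\tau^{(r)}(Z)\,d\tau,$$
and we let $r\to\infty$.

The same induction, applied to $\|u\|^2=\|u_t\|^2+\int_0^tV[u_\tau]d\tau$, gives
$$\|u\|^2-\mathcal T_t^{(r+1)}(1)[u]=\int_0^t\big(\mathcal T_\tau^{(r+1)}-\mathcal T_\tau^{(r)}\big)(V)[u]\,d\tau.$$
The right sides sum to $\int_0^t\operatorname{tr}(V\rho_\tau)d\tau$. If this is finite, they tend to zero. ∎

## 3 Stability of Dark Spaces I: An Invariance Principle

The first term of (2) shows that $P\le\mathcal T_t(P)\le1$. Hence $\mathcal T_t(P)$ increases strongly to an absorption operator $A$, with
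$$P\le A\le1,\qquad\mathcal T_t(A)=A.$$
We first show that every state is absorbed with positive probability.

**Lemma 3.** *The operator $A$ is injective.*

**Proof.** Let $\mathscr M=\ker A$. Since $A\ge P$, we have $\mathscr M\cap\mathscr D=\{0\}$. By (2),
$$A[u]=A[u_t]+\sum_j\int_0^tA[L_ju_s]\,ds,$$
and the integrand is continuous for $s>0$. Thus $u\in\mathscr M$ implies $u_s\in\mathscr M$ and $L_ju_s\in\mathscr M$ for all $s>0$.

This has two consequences. By analytic continuation, $e^{-zV}$ preserves $\mathscr M$ for $\operatorname{Re}z>0$, so the projection $P_{\mathscr M}$ commutes with $V$. Also, if $f\in\mathscr M^\perp$ is smooth and $u\in\mathscr M$, then $\langle L_j^\dagger f,u_s\rangle=0$. Letting $s\to0$ gives $L_j^\dagger f\in\mathscr M^\perp$.

Now consider
$$\mathscr E_k=\operatorname{span}\{(a^\dagger)^\beta|\alpha\rangle:|\beta|<k\},\qquad\mathscr E_0=\{0\}.$$
These spaces consist of smooth vectors, and their union is dense. Each $a_l-\alpha_l$ maps $\mathscr E_{k+1}$ into $\mathscr E_k$. Since $p_j(\alpha)=0$, so does $L_j$.

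Suppose that $\mathscr E_k\subset\mathscr M^\perp$, and let $f\in\mathscr E_{k+1}$. Then $Vf=\sum_jL_j^\dagger(L_jf)\in\mathscr M^\perp$, so $VP_{\mathscr M}f=0$. Hence $P_{\mathscr M}f\in\mathscr M\cap\mathscr D=\{0\}$. By induction, every $\mathscr E_k$ lies in $\mathscr M^\perp$, and $\mathscr M=\{0\}$. ∎

**Theorem 4.** *For every system (1) whose polynomials have a common zero, the following properties hold.*

1. *For each density operator $\rho$, the limit $\rho_\infty=\lim_{t\to\infty}P\rho_tP$ exists in trace norm, and $\operatorname{tr}\rho_\infty=\operatorname{tr}(A\rho)>0$. For every compact $K$,*
$$\operatorname{tr}(K\rho_t)\to\operatorname{tr}(K\rho_\infty).$$
2. *The set $\mathscr C_*$ consists exactly of the density operators supported on $\mathscr D$.*
3. *If $\operatorname{tr}(A\rho)=1$, then*
$$\|\rho_t-\rho_\infty\|_1\le3\sqrt{\operatorname{tr}(Q\rho_t)}\longrightarrow0.\tag{3}$$
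*This is the case whenever $\operatorname{tr}\rho_t=1$ for all $t$ and $\liminf_{t\to\infty}\operatorname{tr}(N\rho_t)<\infty$.*

**Proof.** We have $\rho_{t+s}\ge e^{sG}\rho_te^{sG^\dagger}$ and $Pe^{sG}=P$. Hence $P\rho_tP$ increases, and its trace tends to $\operatorname{tr}(A\rho)$. It therefore converges in trace norm.

By Lemma 3, the operator $W=A-P\ge0$ has kernel $\mathscr D$. It is a Lyapunov operator, in the sense that
$$\operatorname{tr}(W\rho_t)=\operatorname{tr}(A\rho)-\operatorname{tr}(P\rho_t)\downarrow0.$$
Thus $\langle f,\rho_tf\rangle\to0$ for $f$ in the range of $W^{1/2}$, and by density for all $f\in\mathscr D^\perp$. The Cauchy–Schwarz inequality gives $\langle f,\rho_tg\rangle\to0$ for all such $f$ and every $g$. This proves part 1.

An invariant $\rho$ equals $\rho_\infty$, so it is supported on $\mathscr D$. Conversely, dark states are invariant by (2). This proves part 2.

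If $\operatorname{tr}(A\rho)=1$, then no trace is lost and $\operatorname{tr}(Q\rho_t)\to0$. We obtain (3) from
$$\|\rho_t-P\rho_tP\|_1\le2\sqrt{\operatorname{tr}(Q\rho_t)},\qquad\|\rho_\infty-P\rho_tP\|_1=\operatorname{tr}(Q\rho_t).$$
Under the last hypothesis, part 1 with $K=\Pi_R$ gives $\operatorname{tr}\rho_\infty\ge1-C/R$ for every $R$. ∎

The next consequence allows a Lyapunov inequality to fail by a compact term.

**Corollary 5.** *Let $K=QKQ\ge0$ be compact and let $\varepsilon>0$. There is a constant $C$ such that, for all $\rho$ and $t$,*
$$\int_0^t\operatorname{tr}(K\rho_s)\,ds\le\varepsilon\int_0^t\operatorname{tr}(Q\rho_s)\,ds+C\operatorname{tr}(Q\rho).$$

**Proof.** The operators $W_k=\mathcal T_k(P)-P$ satisfy $0\le W_k\le Q$ and increase to $W$. We claim that $K\le\varepsilon Q+kW_k$ for some integer $k$.

Otherwise, there are unit vectors $f_k\in\mathscr D^\perp$ with $K[f_k]>\varepsilon+kW_k[f_k]$. A weak limit point $f$ satisfies $K[f]\ge\varepsilon$ and $W_l[f]=0$ for every $l$. This contradicts Lemma 3.

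The corollary follows from the claim and the bound
$$\int_0^t\operatorname{tr}(W_k\rho_s)\,ds=\int_t^{t+k}\operatorname{tr}(P\rho_s)\,ds-\int_0^k\operatorname{tr}(P\rho_s)\,ds\le k\operatorname{tr}(Q\rho).\qquad∎$$

**Remark 6.** The operator $W$ need not have a spectral gap above zero. For this reason, its decay alone does not give convergence in trace norm.

## 4 Stability of Dark Spaces II: A Lyapunov Criterion

We now give a condition under which $V$ is a Lyapunov operator up to a term of finite rank. Let $\hat p_j(z_0,z)=z_0^{d_j}p_j(z/z_0)$ be the homogenization of $p_j$.

**Definition 7.** For $e\in\{d_1,\dots,d_m\}$, let $X_e\subset\mathbb P^n$ be the subscheme defined by the $\hat p_j$ with $d_j\ge e$. The system is *transversal at infinity* if every $X_e$ is smooth and transversal to the hyperplane $z_0=0$ at each of its points on that hyperplane.

A sufficient condition is that, for each $e$, the forms $q_j$ with $d_j\ge e$ have linearly independent gradients at each of their nonzero common zeros. Definition 7 also allows redundant equations.

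For $v=(v_1,\dots,v_m)$, we put
$$|v|_s^2=\sum_j\|v_j\|_{d_j-1+s}^2,\qquad B[v]=\sum_{i,j}\langle v_i,[L_i,L_j^\dagger]v_j\rangle.$$
Formally, $\mathcal L(V)[u]=-B[v]$ with $v_j=L_ju$. We therefore need positivity of $B$ only on tuples of this form, and these satisfy algebraic relations.

A *relation of order* $h$ is a tuple of polynomials $(s_j)$ with $\sum_js_jp_j=0$ and $\deg s_j\le h+d_j-1$. Its *symbol* $(\sigma_j)$ consists of the homogeneous parts of degrees $h+d_j-1$. Its operator is $Sv=\sum_js_j(a)v_j$.

**Lemma 8.** *Suppose that the system is transversal at infinity. There are finitely many relations $S_\nu$, of orders $h_\nu$, and constants $c,C,R$ such that*
$$B[w]+\sum_\nu\|S_\nu w\|_{-h_\nu}^2\ge c|w|_0^2-C\sum_j\|\Pi_Rw_j\|^2\tag{4}$$
*whenever $|w|_0<\infty$.*

**Proof.** In the variables $\Lambda^{d_j-1}w_j$, the left side is a bounded form. Its symbol, in the sense of the Appendix, at a unit vector $\xi\in\mathbb C^n$ is
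$$\Big|\sum_j\bar x_j\nabla q_j(\xi)\Big|^2+\sum_\nu\Big|\sum_j\sigma_{\nu j}(\xi)x_j\Big|^2,\qquad x\in\mathbb C^m.$$
By Lemma 14 and compactness of the sphere, it suffices to prove the following. If
$$\sum_j\bar x_j\nabla q_j(\xi)=0\tag{5}$$
and $\sum_j\sigma_j(\xi)x_j=0$ for every relation, then $x=0$.

Let $e_0$ be the largest degree of a form $q_j$ with $q_j(\xi)\ne0$, or $e_0=0$ if there is none. For $d_i\ge d_j$, the identity $p_ip_j-p_jp_i=0$ is a relation of order $d_i-d_j+1$. Its symbol gives
$$q_i(\xi)x_j=0\quad\text{if }d_i>d_j,\qquad q_i(\xi)x_j=q_j(\xi)x_i\quad\text{if }d_i=d_j.$$
Hence $x_j=0$ for $d_j<e_0$, and $x_j=\lambda q_j(\xi)$ for $d_j=e_0$, with a common $\lambda$. Contracting (5) with $\xi$ and using Euler's identity gives
$$\bar\lambda e_0\sum_{d_j=e_0}|q_j(\xi)|^2=0.$$
Thus $x_j=0$ whenever $d_j\le e_0$.

For each degree $e>e_0$, the point $(0:\xi)$ lies on $X_e$. Working down from the highest degree, choose sets $I_e\subset\{j:d_j=e\}$ such that the differentials of the $\hat p_i$, $i\in J_e=\bigcup_{e'\ge e}I_{e'}$, form a basis of the conormal space of $X_e$ at this point.

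By transversality, the gradients $\nabla q_i(\xi)$, $i\in J_e$, are independent. By smoothness, these $\hat p_i$ generate the local ideal of $X_e$. Clearing denominators therefore gives, for each $j$ with $d_j=e$, a homogeneous identity
$$U_j\hat p_j=\sum_{i\in J_e}F_{ji}\hat p_i,\qquad U_j(0,\xi)=1.$$
At $z_0=1$, this is a relation of order $\deg U_j-e+1$. Indices with $d_i>e$ do not contribute to its symbol. Put $c_{ji}=F_{ji}(0,\xi)$. The symbol condition and the derivative of the identity give
$$x_j=\sum_{i\in I_e}c_{ji}x_i,\qquad\nabla q_j(\xi)\equiv\sum_{i\in I_e}c_{ji}\nabla q_i(\xi),\tag{6}$$
where the congruence is modulo the gradients of the forms of degree greater than $e$.

Suppose inductively that $x_j=0$ for $d_j<e$. Then (5) and (6) imply $\sum_{d_j=e}\bar x_jc_{ji}=0$ for each $i\in I_e$. Multiplying by $x_i$ and summing over $i$ gives $\sum_{d_j=e}|x_j|^2=0$. Hence $x=0$. ∎

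**Lemma 9.** *Suppose that the system is transversal at infinity. For $u\in\operatorname{dom}V$ and $v_j=L_ju$,*
$$\sum_jV[v_j]+c|v|_0^2\le\|Vu\|^2+C\sum_j\|\Pi_Rv_j\|^2.\tag{7}$$

**Proof.** We have $\sum_jL_j^\dagger v_j=Vu$, $L_iv_j=L_jv_i$ and $S_\nu v=0$. For tuples with $\|w_j\|_{2d}<\infty$, commuting $L_i$ past $L_j^\dagger$ gives
$$\Big\|\sum_jL_j^\dagger w_j\Big\|^2=B[w]+\sum_{i,j}\operatorname{Re}\langle L_jw_i,L_iw_j\rangle.\tag{8}$$
For smooth $u$, the lemma follows from (4) and (8) with $w=v$. In general, we must regularize.

Let $s\le0$ be an integer with $|v|_{s-1}<\infty$. The value $s=1-d$ is admissible. Put
$$w=\chi v,\qquad\chi=\chi(N)=\Lambda^s(1+\varepsilon N)^{-d},\qquad0<\varepsilon\le1.$$
If a polynomial $F$ lowers $N$ by exactly $k\in\mathbb Z$, then $[F,\chi]=\eta\chi F$, where $\eta=\chi(N+k)/\chi(N)-1$ on the range of $F$. We have $|\eta|\le C/(N+1)$ uniformly in $\varepsilon$. Hence
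$$\|[F,\chi]f\|_t\le C\|Ff\|_{t+s-2}.\tag{9}$$
If $s=0$ and the right side is finite, the left side tends to zero with $\varepsilon$, by dominated convergence.

Put $r_{ij}=[L_i,\chi]v_j$, and let $\delta$ be the largest of the numbers
$$\|[L_j^\dagger,\chi]v_j\|,\qquad\|S_\nu w\|_{-h_\nu},\qquad\|r_{ij}\|\ \ (d_i\le d_j),\qquad\|r_{ij}\|_{d_j-d_i+1}\ \ (d_i>d_j).$$
We claim that $\delta\le C|v|_{s-1}$, and that $\delta\to0$ with $\varepsilon$ if $s=0$. Since $S_\nu w=[S_\nu,\chi]v$, all four quantities are norms of commutators, and we apply (9) to each homogeneous part. The only part not controlled directly is $q_i(a)$ in the last quantity. For it, we use
$$q_i(a)v_j=L_jv_i-(p_i-q_i)(a)v_j.$$
As $d_i>d_j$, this gives
$$\|q_i(a)v_j\|_{s+d_j-d_i-1}\le C\|v_i\|_{s+2d_j-d_i-1}+C\|v_j\|_{s+d_j-2}\le C|v|_{s-1},$$
which proves the claim.

The summands in (8) are symmetric in $i,j$, so we may estimate each with $d_i\ge d_j$. Put $\ell_{ij}=\|L_jw_i\|$ for this ordering, and $\ell_{ji}=\ell_{ij}$ if $d_i>d_j$. We have
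$$L_iw_j=L_jw_i+r_{ij}-r_{ji},\qquad\|L_jw_i\|_{d_i-d_j-1}\le C|w|_0.$$
Consequently,
$$\operatorname{Re}\langle L_jw_i,L_iw_j\rangle\ge\ell_{ij}^2-2\delta\ell_{ij}-C\delta|w|_0.$$
Combining this with (4) and (8), we obtain
$$\sum_{i,j}(\ell_{ij}-\delta)^2+c|w|_0^2\le(\|Vu\|+m\delta)^2+C\sum_j\|\Pi_Rv_j\|^2+C\delta^2+C\delta|w|_0.$$
Thus $|w|_0$ stays bounded as $\varepsilon\to0$, which gives $|v|_s<\infty$. We may therefore increase $s$ one step at a time until $s=0$. Then $\delta\to0$, and Fatou's lemma in the number basis gives (7). ∎

One elementary fact is needed for estimates that are uniform in the initial state.

**Lemma 10.** *Let $\theta>0$, and let $y:[0,\infty)\to[0,\infty)$ satisfy*
$$y(t)+c\int_s^ty(\tau)^{1+\theta}d\tau\le y(s)+C(t-s),\qquad s\le t.$$
*Then $y(t_0)\le C_0$, where $t_0$ and $C_0$ depend only on $c,C,\theta$.*

**Proof.** Choose $b$ with $cb^{1+\theta}\ge2C$. If $y(s)\le2^{k+1}b$ and $y>2^kb$ on $[s,t]$, where $k\ge0$, then $t-s\le C'2^{-k\theta}$. These times are summable over $k$. Hence $y$ falls to $b$ or below before a fixed time $t_0$, and $y(t_0)\le b+Ct_0$. ∎

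We can now prove the main result.

**Theorem 11.** *Suppose that $p_1,\dots,p_m$ have a common zero and are transversal at infinity. Then (1) preserves the trace, and the following properties hold.*

1. *The set $\mathscr C_*$ of dark states is globally asymptotically stable.*
2. *There are constants $c,C,\gamma>0$ such that $V\ge cQ$ and, for every $\rho$,*
$$\operatorname{tr}(V\rho_t)\le Ce^{-2\gamma t}\operatorname{tr}(V\rho),\qquad\|\rho_t-\rho_\infty\|_1\le Ce^{-\gamma t}\sqrt{\operatorname{tr}(V\rho)}.$$
3. *If all $d_j\ge2$, then $\|\rho_t-\rho_\infty\|_1\le Ce^{-\gamma t}$ for every density operator $\rho$, and $\mathscr C_*$ is globally exponentially stable.*

**Proof.** Let $K[u]=C\sum_j\|\Pi_RL_ju\|^2$ be the last term of (7). The operator $K$ is bounded, has finite rank, and vanishes on $\mathscr D$. Since $|v|_0^2\ge V[u]$, Lemma 9 gives
$$\mathcal L(V)\le-cV+K,\qquad cV[u]\le\|Vu\|^2+K[u].\tag{10}$$
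By the second inequality, $K$ is injective on the spectral subspace of $V$ for $(0,c/2]$. That subspace is therefore finite-dimensional, and $V\ge c'Q$ for some $c'>0$.

Let $y(t)=\operatorname{tr}(V\rho_t)$ with $y(0)<\infty$. Lemma 2 gives
$$y(t)+c\int_0^ty(s)\,ds\le y(0)+\int_0^t\operatorname{tr}(K\rho_s)\,ds.$$
In particular, the trace is preserved for these states, and by density for all states. Corollary 5, with $\varepsilon=cc'/2$, now yields
$$y(t)+\frac c2\int_0^ty(s)\,ds\le Cy(0).$$

We conclude by the argument of Datko (1970). Restarting at time $s$ gives $y(t)\le Cy(s)$ for $s\le t$. Integration in $s$ then gives $ty(t)\le Cy(0)$. Thus $y$ is halved in a fixed time and decays exponentially. The gap and (3) complete part 2.

We have shown that $\operatorname{tr}(A\rho)=1$ on a dense set of states. Hence $A=1$, and part 1 follows from Theorem 4.

For part 3, let $\mathbf Lu=(L_ju)_j$, so that $V=\mathbf L^*\mathbf L$. As forms, $\mathbf L\mathbf L^*\le C\Lambda^{2d}$. Operator monotonicity of $x^{1/d}$ and the polar decomposition give
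$$V^{1+1/d}[u]=(\mathbf L\mathbf L^*)^{1/d}[\mathbf Lu]\le C\sum_j\|\Lambda L_ju\|^2\le C|\mathbf Lu|_0^2,$$
where the last step uses $d_j\ge2$. Thus (7) gives $\mathcal L(V)\le-cV^{1+1/d}+C$.

By Lemma 2, Jensen's inequality and Lemma 10, we have $y(t_0)\le C_0$ whenever $y(0)$ is finite. Part 2, applied from time $t_0$, gives the uniform estimate for these states. It extends to all states by density.

Finally, let $\sigma\in\mathscr C_*$. Write $\rho-\sigma=\frac12\|\rho-\sigma\|_1(\rho^+-\rho^-)$ with density operators $\rho^\pm$. The map $\rho\mapsto\rho_t-\rho_\infty$ is linear and vanishes at $\sigma$. Hence
$$\|\rho_t-\rho_\infty\|_1\le Ce^{-\gamma t}\|\rho-\sigma\|_1.$$
Taking the infimum over $\sigma$ completes the proof. ∎

**Corollary 12.**

1. *Theorem 11 applies to every one-mode system with a common zero.*
2. *For $m\le n$ and any prescribed positive degrees, it applies to all systems outside a proper algebraic subset of the coefficient space.*
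3. *Let $I$ be a nonzero proper ideal whose projective closure is smooth and transversal to $z_0=0$ at its points at infinity. This includes every ideal with a finite, nonempty zero set. Then $I$ has a finite set of generators for which $\mathscr C_*$ is globally exponentially stable.*

**Proof.** In one mode, no $X_e$ has a point at infinity. This proves part 1.

For part 2, Bertini's theorem shows that every subfamily of a generic family of forms has independent gradients at its nonzero common zeros. The system is then transversal at infinity. Since $m\le n$, the $\hat p_j$ have a common projective zero. If it lies at infinity, transversality provides finite zeros nearby.

For part 3, choose $f_1,\dots,f_r\in I$ whose homogenizations generate the homogenized ideal, and fix $d\ge\max(2,\deg f_1,\dots,\deg f_r)$. Multiply each $f_i$ by all products of $d-\deg f_i$ factors from $\{z_1,\dots,z_n,z_1+1\}$. The resulting polynomials have degree $d$ and generate $I$. Their homogenizations span the degree-$d$ part of the homogenized ideal, so they define the projective closure. Part 3 of Theorem 11 applies. ∎

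Many codes have leading forms, such as $z_1^2z_2^2$, that are singular at infinity. Their conservation laws can replace transversality. A compact group $\mathsf K\subset U(n)$ acts on $\mathscr H$ by passive linear transformations, and we call its isotypic components *sectors*. Its *null cone* is the common zero set of all homogeneous $\mathsf K$-invariant polynomials of positive degree.

**Theorem 13.** *Let $q_1,\dots,q_m$ be homogeneous $\mathsf K$-invariant polynomials of positive degree whose common zero set is the null cone. Let $p_j=q_j-q_j(\alpha)$ for some $\alpha\in\mathbb C^n$. Then (1) preserves the trace and $\mathscr C_*$ is globally asymptotically stable.*

*If all $d_j\ge2$, then each sector has constants $C,\gamma$ such that $\|\rho_t-\rho_\infty\|_1\le Ce^{-\gamma t}$ for all states supported in it. If, in addition, $\mathsf K$ is finite, then $\mathscr C_*$ is globally exponentially stable.*

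**Proof.** The sectors are preserved by $N$, $V$ and the $L_j$. Put $V_0=\sum_jq_j(a)^\dagger q_j(a)$, which commutes with $N$. We first bound $V_0$ from below on a sector.

For $M$ in a basis of the Lie algebra of $\mathsf K$, put $J_M=\sum_{k,l}M_{kl}a_k^\dagger a_l$. These operators are bounded on each sector. By Kempf and Ness (1979), a vector $\xi$ with $\langle\xi,M\xi\rangle=0$ for all $M$ has a closed orbit under the complexified group. Invariant polynomials separate closed orbits, so such a $\xi\ne0$ lies outside the null cone. Therefore
$$\sum_j|q_j(\xi)|^2+\sum_M|\langle\xi,M\xi\rangle|^2>0\qquad\text{for }|\xi|=1.$$
By Lemma 14, for large $k$ and $Nu=ku$,
$$\sum_j(k+1)^{-d_j}\|q_j(a)u\|^2+(k+1)^{-2}\sum_M\|J_Mu\|^2\ge c\|u\|^2.$$
On a fixed sector the second sum is $O(k^{-2})\|u\|^2$. Hence, on that sector,
$$V_0\ge cN^{\min_jd_j}-C.\tag{11}$$

Next let $N_R=\min(N,R)$, which preserves the form domain of $V$. We have $[L_j,N_R]=\Delta_jq_j(a)$, where
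$$\Delta_j=\min(N+d_j,R)-\min(N,R)$$
is nonnegative and increases to $d_j$ as $R\to\infty$. It follows that
$$\begin{aligned}\mathcal L(N_R)[u]&=-\operatorname{Re}\Big((1+2i\omega)\sum_j\big\langle\Delta_jq_j(a)u,(q_j(a)-q_j(\alpha))u\big\rangle\Big)\\&\le-\tfrac12\sum_j\Delta_j[q_j(a)u]+C\|u\|^2,\end{aligned}$$
with $C$ independent of $R$. Lemma 2 and monotone convergence give
$$\operatorname{tr}(N\rho_t)+\tfrac12\int_s^t\operatorname{tr}(V_0\rho_\tau)\,d\tau\le\operatorname{tr}(N\rho_s)+C(t-s).\tag{12}$$
Since $V\le2V_0+C$, the trace is preserved, first for states with finite mean photon number and then by density.

For such a state in one sector, (11) and (12) bound the long-time average of $\operatorname{tr}(N\rho_t)$. Theorem 4 then gives $Au=u$ for every finite-particle vector in a sector. These vectors span a dense subspace, so $A=1$. This proves global asymptotic stability.

Suppose that all $d_j\ge2$, and fix a sector. By (11), (12), Jensen's inequality and Lemma 10, we have $\operatorname{tr}(N\rho_{t_0})\le C_0$ for every state in it. Here we pass from states with finite mean photon number to all states by lower semicontinuity.

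The states obeying this bound form a trace-norm compact set. By Dini's theorem, $\operatorname{tr}(Q\rho_t)$ decreases to zero uniformly on that set. Since $0\le\mathcal T_t(Q)\le Q$, there is a $\tau$ with $\mathcal T_\tau(Q)\le\frac12Q$ on the sector. Iteration and (3) give the exponential estimate.

If $\mathsf K$ is finite, there are finitely many sectors, and $\mathcal T_\tau(Q)$ commutes with their projections. One $\tau$ then works on all of $\mathscr H$, and we conclude as in Theorem 11. ∎

## 5 Examples

We take $\omega=0$ in this section.

### 5.1 A System with a Spurious Classical Attractor

Let $n=1$, $p_1=z(z-3)$ and $p_2=z-3$. The mean-field equation is
$$\dot z=-\tfrac12\partial_{\bar z}f,\qquad f=|z-3|^2(1+|z|^2).$$
The function $f$ has a strict local minimum at $z=1/2$, which attracts an open set of classical trajectories. Nevertheless, Corollary 12 shows that every density operator converges to the coherent state of amplitude $3$. The convergence is exponential whenever $\operatorname{tr}(N^2\rho)<\infty$.

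### 5.2 Constellations and Monomial Codes

Let $Z\subset\mathbb C^n$ be finite and nonempty, and let $I$ be its vanishing ideal. A dark vector $u$ is determined by the functional $f\mapsto\langle0|f(a)u\rangle$ on $\mathbb C[z]/I$, a space of dimension $|Z|$. Hence
$$\mathscr D=\operatorname{span}\{|\alpha\rangle:\alpha\in Z\}.$$
By Corollary 12, finitely many polynomial couplings make the states on this space globally exponentially stable. No symmetry of the constellation is required.

Tiger codes use couplings $a^{g_j}-\alpha^{g_j}$ with nonzero $g_j\in\mathbb N^n$. Let $\mathsf K$ be the group of diagonal unitaries that fix the monomials $z^{g_j}$. Its invariant monomials are the $z^g$ with $g\ge0$ in the lattice generated by the $g_j$. The hypothesis of Theorem 13 says that the support of every such nonzero $g$ contains the support of some $g_j$. This can always be arranged by adding finitely many couplings with exponents in the same lattice. The dark states of the resulting system are then globally asymptotically stable.

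### 5.3 A System that Escapes to Infinity

On two modes $a,b$, consider
$$L_1=a,\qquad L_2=b^2E,\qquad E=ab-1.$$
These polynomials generate the same ideal as $(a,b^2)$, and both systems have dark space $\operatorname{span}\{|0,0\rangle,|0,1\rangle\}$. The system $(a,b^2)$ is globally asymptotically stable by Theorem 13. We show that $(L_1,L_2)$ is not.

Write $N_b=b^\dagger b$, and let $\mathscr H_k$ be the eigenspace $N_b-a^\dagger a=k$. The operator $V$ preserves $\mathscr H_k$. The coupling $L_1$ raises $k$ by one, and $L_2$ lowers it by two. On $\mathscr H_k$, define
$$X[u]=\varphi_k\|u\|^2+\|Eu\|^2,\qquad\varphi_k=\begin{cases}1,&k\le4,\\4/k,&k\ge5.\end{cases}$$

Let $k\ge5$, let $u\in\mathscr H_k$ be smooth, and put $w=Eu$. The formula for $\mathcal L$ makes sense on such vectors. Using $[E,E^\dagger]=N+1$, we find
$$\mathcal L(E^\dagger E)[u]=-\langle w,(N+1)b^{\dagger2}b^2w\rangle-2\operatorname{Re}\langle bEw,ab^2w\rangle-\operatorname{Re}\langle b^\dagger w,au\rangle.$$
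The middle term is at most $\frac12\|bw\|^2$. Since $N_b\ge k$, the first two terms together are at most $-\frac12N_b^3[w]$. Also $\|b^\dagger w\|^2\le2k^{-2}N_b^3[w]$. Therefore
$$\mathcal L(E^\dagger E)[u]\le-\tfrac14N_b^3[w]+2k^{-2}\|au\|^2.$$
The scalar part of $X$ contributes
$$(\varphi_{k+1}-\varphi_k)\|au\|^2+(\varphi_{k-2}-\varphi_k)\|b^2w\|^2\le-2k^{-2}\|au\|^2+\frac{8}{k^2(k-2)}N_b^3[w].$$
Adding these bounds gives $\mathcal L(X)[u]\le0$.

In the basis $|j,j+k\rangle$, the operator $V$ is tridiagonal. Its diagonal entries grow like $j^4$, and its off-diagonal entries are $O(j^3)$. Hence vectors in $\bigcap_l\operatorname{dom}V^l\cap\mathscr H_k$ are smooth, and in particular so is $u_s$ for $s>0$. Moreover, $E^\dagger E\le V$ on $\mathscr H_k$. We may therefore integrate to obtain
$$\sum_j\int_0^tX[L_ju_s]\,ds\le X[u].$$

We claim that $\mathcal T_t^{(r)}(P)[u]\le X[u]$ for smooth $u$ in any $\mathscr H_k$. For $k\le4$ this holds because $X\ge1$. For $k\ge5$ we have $Pu_t=0$, and the claim follows by induction from (2) and the last inequality.

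Finally, let $u$ be the normalized pair-coherent vector proportional to $\sum_j(j!(j+k)!)^{-1/2}|j,j+k\rangle$, with $k\ge5$. It satisfies $Eu=0$, so its trajectory obeys
$$\operatorname{tr}(P\rho_t)\le4/k\qquad\text{for all }t\ge0.$$
Thus global stability depends on the generators, and not only on their ideal.

## 6 Conclusion

For the systems (1), one common zero of the polynomials excludes every invariant state outside the dark space. Global stability is therefore decided at infinity. Under transversality at infinity, $\sum_jL_j^\dagger L_j$ satisfies a Lyapunov inequality up to a finite-rank term, and the invariance principle absorbs that term to give exponential convergence. For symmetric codes, the null cone condition takes the place of transversality.

These two conditions are sufficient, and we have not characterized all globally stable systems. The rates come from compactness arguments and are not explicit.

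## Appendix: Symbols Modulo Compact Operators

Let $F$ be a polynomial in $a,a^\dagger$ of degree at most $r$, and let $t\in\mathbb R$. The operator $\Lambda^{t-r}F\Lambda^{-t}$ is bounded. Its *symbol* is the degree-$r$ part of $F$, with $a$ replaced by $\xi$ and $a^\dagger$ by $\bar\xi$, restricted to $|\xi|=1$. Symbols of sums, products and adjoints are formed in the corresponding way. We use the following standard form of Gårding's inequality.

**Lemma 14.** *Let $T$ be a finite self-adjoint matrix of such operators, or of sums of their products. If its symbol is positive definite on the unit sphere, then $T\ge c-C\Pi_R$ for some $c,C,R>0$.*

**Proof.** The operators $b_l=a_l\Lambda^{-1}$ and their adjoints commute modulo compact operators, and $\sum_lb_l^\dagger b_l-1$ is compact. Their images in the Calkin algebra therefore form a commuting normal tuple with joint spectrum in the unit sphere.

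Moving a power of $\Lambda$ through a monomial changes it by a factor $1+O((N+1)^{-1})$. Hence $T$ agrees, modulo compact operators, with its symbol evaluated at this tuple. By the functional calculus, $T\ge2c-K$ for a compact self-adjoint $K$. For large $R$ we have $\|K-\Pi_RK\Pi_R\|\le c$, which proves the lemma. ∎
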